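# THE TOPOLOGY OF THE REGION OF WEIGHTED ANALYTIC CENTERS AND OF ITS CLOSURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $\mathcal R\subset\mathbb R^n$ be a nonempty bounded set defined by $q$ strict linear matrix inequalities, and let $\mathcal W$ be the set of its weighted analytic centers. A theorem of Pressman and Jibrin asserts that $\mathcal W$ is open and contractible when the gradients of the constraint barriers have rank $n$. Under the same hypothesis we show that the map from weights to centers is a linear projection in suitable smooth coordinates. In particular, $\mathcal W$ is diffeomorphic to $\mathbb R^n$.

We then ask how much of this survives in the closure $\overline{\mathcal W}$. For $n\ge2$, with no rank hypothesis, the complement of $\overline{\mathcal W}$ in the $n$-sphere is connected and simply connected. In the other direction, for $n\ge3$ every compact connected polyhedron in $\mathbb R^{n-2}$ is homotopy equivalent to $\overline{\mathcal W}$ for some system of $n+1$ constraints satisfying the rank hypothesis. Thus the closure is contractible for all systems in $n$ variables if and only if $n\le3$. For $n\ge3$, the only restrictions on its Betti numbers are $b_0=1$ and $b_k=0$ for $k\ge n-2$.

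*Key words and phrases:* Weighted analytic center, linear matrix inequality, semidefinite programming, homotopy type, semialgebraic set.

2020 *Mathematics Subject Classification.* 90C22, 90C29, 14P10, 14P25.

## 1. INTRODUCTION

Interior point methods for semidefinite programming follow paths of weighted analytic centers, and the points they seek are limits of such centers. It is therefore of interest to know the shape both of the region of centers and of its closure. For linear constraints these are just the open and the closed feasible polytope.

In [13], Pressman and Jibrin studied the region for linear matrix inequalities (LMI's). They showed that it can be nonconvex, and their Theorem 3.7 describes its topology. Jibrin and Swift [8] studied its boundary by means of a set called the frame, gave further examples of its topological behavior, and showed that points of central paths are weighted analytic centers.

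Related questions arise in vector optimization. Peleg [12] proved that the efficient points of a closed convex set form a contractible set, and Luc [9] extended this. Hamada, Hayano, Ichiki, Kabata and Teramoto [6] proved that the Pareto set of a smooth strongly convex problem on $\mathbb R^n$ is a simplex under a corank one condition, which allows at most $n+1$ objectives. These results do not cover limits on the boundary of the feasible region, where barrier functions are infinite. Halická, de Klerk and Roos [5] showed that such limits can behave differently for LMI's than for linear constraints.

Let symmetric matrices $A_i^{(j)}$ be given, of a size depending only on $j$, and put

$$A^{(j)}(x)=A_0^{(j)}+B_j(x),\qquad B_j(x)=\sum_{i=1}^n x_iA_i^{(j)},\qquad 1\le j\le q .$$

The *feasible region* is $\mathcal R=\{x\in\mathbb R^n \mid A^{(j)}(x)\succ0 \text{ for all } j\}$. Write $f_j(x)=-\log\det A^{(j)}(x)$, and let $M(x)$ be the $n\times q$ matrix with columns $-\nabla f_j(x)$.

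**Assumption 1.1.** $\mathcal R$ is nonempty and bounded.

**Assumption 1.2.** $q>n$, and $M(x)$ has rank $n$ at every $x\in\mathcal R$.

Together these are the hypotheses of [13]. Assumption 1.1 is in force throughout. Assumption 1.2 is used only where it is named.

**Definition 1.1.** For $\omega\in\mathbb R^q$ with $\omega>0$, the *weighted analytic center* $\psi(\omega)$ is the minimizer of $\phi_\omega=\sum_j\omega_jf_j$ over $\mathcal R$. We regard $\psi$ as a map on the open simplex $\triangle=\{\omega>0\mid\sum_j\omega_j=1\}$. The *region of weighted analytic centers* is $\mathcal W=\psi(\triangle)$, and $\overline{\mathcal W}$ is its closure in $\mathbb R^n$.

Theorem 3.7 of [13] states, under both assumptions, that $\psi$ is an open map, that $\mathcal W$ is open and contractible, and that each preimage $\psi^{-1}(x)$ is a convex cell of dimension $q-n-1$ or $q-n$. Contractibility is deduced there from the fact that $\mathcal W$ is a continuous image of $\triangle$, which is not sufficient. We prove the stronger statement that $\psi$ is smoothly equivalent to a linear projection $\mathbb R^{q-1}\to\mathbb R^n$ (Theorem 2.2).

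Our main results concern the closure. Under Assumption 1.1 alone, $\overline{\mathcal W}$ has no reduced homology in degrees $k\ge n-2$, and it is contractible if $n\le3$ (Theorem 3.4 and Corollary 3.5). Both bounds are sharp, even under Assumption 1.2: for $n\ge3$, every compact connected polyhedron in $\mathbb R^{n-2}$ occurs as $\overline{\mathcal W}$ up to homotopy (Theorem 4.4). This determines the possible Betti numbers of $\overline{\mathcal W}$ in every dimension.

We write $\partial_s$ for the derivative along a vector $s$, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e=(1,\dots,1)$, and $S^n=\mathbb R^n\cup\{\infty\}$. A *compact polyhedron* is a nonempty finite union of simplices. We use the following facts about semialgebraic sets [4]:

- sets defined from them by first order formulas are semialgebraic;
- semialgebraic maps do not raise dimension;
- a semialgebraic function on an open set is analytic on a dense open subset;
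- finitely many compact semialgebraic sets can be triangulated simultaneously.

## 2. THE ARGMIN FUNCTION AND THE REGION $\mathcal W$

We first collect the standard properties of the barriers. On the convex set where $A=A^{(j)}(x)\succ0$, the function $f_j$ is analytic and convex, with

$$\partial_sf_j=-\operatorname{Tr}\big(A^{-1}B_j(s)\big),\qquad \partial_s^2f_j=\|A^{-1/2}B_j(s)A^{-1/2}\|_F^2. \tag{2.1}$$

Since $\mathcal R$ is bounded, $s\ne0$ implies $B_j(s)\ne0$ for some $j$. Hence $\phi_\omega$ has a positive definite Hessian. Every $f_j$ is bounded below on $\mathcal R$, and at each point of $\partial\mathcal R$ some $f_j$ tends to $\infty$. So $\psi$ is well defined, and

$$\mathcal W=\{x\in\mathcal R\mid M(x)\omega=0\text{ for some }\omega>0\}. \tag{2.2}$$

The entries of $M$ are rational functions, so $\mathcal W$ and $\overline{\mathcal W}$ are semialgebraic. As in [13, Theorem 3.6], the implicit function theorem shows that $\psi$ is smooth, with

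$$d\psi(\omega)=[\nabla^2\phi_\omega(x)]^{-1}M(x),\qquad x=\psi(\omega). \tag{2.3}$$

In particular, $\mathcal W$ and $\overline{\mathcal W}$ are connected.

**Lemma 2.1.** *There is $c>0$ such that, whenever $y$ and $y+s$ lie in $\mathcal R$,*
$$f_j(y+s)\ge f_j(y)+\partial_sf_j(y)+c\|B_j(s)\|_F^2,\qquad 1\le j\le q.$$

*Proof.* Let $\lambda$ bound the eigenvalues of all the $A^{(j)}(x)$ on $\mathcal R$. By (2.1), $\partial_s^2f_j\ge\lambda^{-2}\|B_j(s)\|_F^2$ on $\mathcal R$. Taylor's formula gives the claim with $c=1/(2\lambda^2)$. ☐

In the next proof we take a second analytic center, this time of the set of weights belonging to a given point. The coordinates used on that set are the Legendre transform coordinates of Bayer and Lagarias [2].

**Theorem 2.2.** *Suppose that $M(x)$ has rank $n$ at every $x\in\mathcal W$, as it does under Assumption 1.2. Then $\mathcal W$ is open, and there are $C^\infty$ diffeomorphisms*
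$$\theta:\mathcal W\to\mathbb R^n,\qquad \Theta:\triangle\to\mathbb R^n\times\mathbb R^{q-n-1}$$
*such that $\theta\circ\psi\circ\Theta^{-1}$ is the projection onto the first factor. In particular, every preimage $\psi^{-1}(x)$, $x\in\mathcal W$, has dimension $q-n-1$.*

*Proof.* The tangent space of $\triangle$ is $T=\mathbf e^\perp$. If $x=\psi(\omega)$, then $\mathbb R^q=T\oplus\mathbb R\omega$ and $M(x)\omega=0$, so $M(x)$ maps $T$ onto $\mathbb R^n$. By (2.3), $\psi$ is a submersion, and $\mathcal W$ is open. The spaces $T_x=T\cap\ker M(x)$ form a smooth vector bundle $\mathcal T$ of rank $q-n-1$ over $\mathcal W$. The preimage $\psi^{-1}(x)=\triangle\cap\ker M(x)$ is a bounded, relatively open convex subset of a translate of $T_x$.

Let $\beta(\omega)=-\sum_j\log\omega_j$, let $\Pi_x$ be the orthogonal projection onto $T_x$, and define
$$\Lambda:\triangle\to\mathcal T,\qquad \Lambda(\omega)=\big(\psi(\omega),\,\Pi_{\psi(\omega)}\nabla\beta(\omega)\big).$$
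For $\xi\in T_x$, the function $\beta(\omega)-\xi^T\omega$ is strictly convex on $\psi^{-1}(x)$ and tends to $\infty$ at its relative boundary. It therefore has exactly one critical point there, so $\Lambda$ is bijective. If $d\Lambda(\omega)\eta=0$, then $\eta\in T_x$ and $\Pi_x\nabla^2\beta(\omega)\eta=0$, which forces $\eta=0$. Hence $\Lambda$ is a diffeomorphism. Smooth vector bundles over $\mathbb R^n$ are trivial, so it remains to show that $\mathcal W$ is diffeomorphic to $\mathbb R^n$.

Put $\sigma(x)=\Lambda^{-1}(x,0)$ and
$$b(x)=\beta(\sigma(x))=\min\{\beta(\omega)\mid\psi(\omega)=x\}.$$
The function $b$ is smooth, and its sublevel sets $\{b\le a\}=\psi(\{\beta\le a\})$ are compact. Since $\psi\circ\sigma$ is the identity, $d\sigma(x)$ is injective and $T=T_x\oplus\operatorname{im}d\sigma(x)$. The differential of $\beta$ at $\sigma(x)$ vanishes on $T_x$. Thus $db(x)=0$ exactly when that differential vanishes on $T$, that is, when $\sigma(x)=\mathbf e/q$.

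So the only critical point of $b$ is its minimizer $\psi(\mathbf e/q)$. The Hessian there is $d\sigma^T\,\nabla^2\beta\,d\sigma\succ0$. By the Morse lemma a small sublevel set is a closed $n$-ball. The flow of $\nabla b/\|\nabla b\|^2$ identifies the rest of $\mathcal W$ with an open collar attached to that ball [10, §§2–3]. Hence $\mathcal W$ is diffeomorphic to $\mathbb R^n$. ☐

## 3. THE CLOSURE OF THE REGION OF WEIGHTED ANALYTIC CENTERS

**3.1. Descent directions and the boundary of $\mathcal R$.** No rank hypothesis is made in this section. Our plan is to push points that are not in $\overline{\mathcal W}$ out of $\overline{\mathcal R}$ along rays that avoid $\overline{\mathcal W}$. We show that this can be done outside a set of codimension at least two.

The first lemma is a form of the density theorem of Arrow, Barankin and Blackwell [1].

**Lemma 3.1.** *For every $y\in\mathcal R$ there is $r\in\overline{\mathcal W}\cap\mathcal R$ with $f_j(r)\le f_j(y)$ for all $j$.*

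*Proof.* For $k\ge1$, the function $\sum_j\exp\big(k(f_j(x)-f_j(y))\big)$ tends to $\infty$ at $\partial\mathcal R$, so it has a minimizer $x_k\in\mathcal R$. Its gradient is a combination of the $\nabla f_j$ with positive coefficients, so $x_k\in\mathcal W$ by (2.2). Comparison with the value $q$ at $y$ gives $f_j(x_k)\le f_j(y)+(\log q)/k$ for all $j$. Hence the $x_k$ stay in a compact subset of $\mathcal R$, and any limit point serves as $r$. ☐

**Definition 3.1.** A vector $s\ne0$ is a *descent direction* at $y\in\mathcal R$ if, for each $j$,

$$B_j(s)=0\quad\text{or}\quad\partial_sf_j(y)<0. \tag{3.1}$$

Let $\Omega$ be the set of $p\in\overline{\mathcal R}$ for which a single vector is a descent direction at all points of $\mathcal R$ in some open ball about $p$.

A descent direction is a strict form of the certificate obtained from Stiemke's theorem in [13, Corollary 3.2]. Three properties follow from (2.1).

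- If $s$ is a descent direction at $y$, then $\partial_s\phi_\omega(y)<0$ for all $\omega>0$, so $y\notin\mathcal W$.
- Positive combinations of descent directions at $y$ are descent directions at $y$.
- A descent direction $s$ at $y$ is also one at every point $y-\tau s\in\mathcal R$ with $\tau\ge0$.

If $y\in\mathcal R\setminus\overline{\mathcal W}$ and $r$ is as in Lemma 3.1, then $r-y$ is a descent direction at $y$ by Lemma 2.1, and near $y$ by continuity. Therefore

$$\mathcal R\setminus\overline{\mathcal W}\subseteq\Omega. \tag{3.2}$$

**Lemma 3.2.** *Let $N$ be an open ball meeting $\mathcal R$, and let $s$ be a descent direction at every point of $N\cap\mathcal R$.*

(a) *If $p\in N$, then $p-\tau s\notin\overline{\mathcal W}$ for all $\tau\ge0$.*

(b) *If $p\in N\cap\overline{\mathcal R}$, then $p+\tau s\in\overline{\mathcal R}$ for all small $\tau>0$.*

*Proof.* We first show that

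$$y\in\mathcal R,\quad \tau\ge0,\quad y+\tau s\in N\quad\Longrightarrow\quad y+\tau s\in\mathcal R. \tag{3.3}$$

Choose $y_0\in N\cap\mathcal R$. For $0\le\lambda\le1$ put $y_\lambda=(1-\lambda)y_0+\lambda y$ and $z_\lambda=y_\lambda+\lambda\tau s$. By convexity, $y_\lambda\in\mathcal R$ and $z_\lambda\in N$. Also $z_0\in\mathcal R$.

If $z_1\notin\mathcal R$, then some $z_\lambda$ lies on $\partial\mathcal R$. The half-open segment $[y_\lambda,z_\lambda)$ lies in $\mathcal R$ and has direction $s$. Its last part lies in $N$, so $\phi_{\mathbf e}$ decreases along that part. This is impossible because $\phi_{\mathbf e}\to\infty$ at $z_\lambda$, and (3.3) follows.

By (3.3) and the third property above, $s$ is a descent direction at every point of $\mathcal R$ in the open set $\{p-\tau s\mid p\in N,\ \tau\ge0\}$. That set misses $\mathcal W$, and hence $\overline{\mathcal W}$, which proves (a). For (b), take $\tau$ with $p+\tau s\in N$ and apply (3.3) to points $y\in\mathcal R$ tending to $p$. ☐

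A boundary point outside $\overline{\mathcal W}$ need not belong to $\Omega$. The next proposition shows that such points are exceptional.

**Proposition 3.3.** *Let $n\ge2$. The set $E=\overline{\mathcal R}\setminus(\overline{\mathcal W}\cup\Omega)$ is semialgebraic of dimension at most $n-2$.*

*Proof.* The definition of $\Omega$ is first order, so $E$ is semialgebraic. By (3.2), $E$ lies in the topological $(n-1)$-sphere $\partial\mathcal R$. If $E$ had dimension $n-1$, it would contain a nonempty relatively open subset of $\partial\mathcal R$. So it suffices to show that every nonempty relatively open set $O\subseteq\partial\mathcal R\setminus\overline{\mathcal W}$ meets $\Omega$.

*Step 1: a generic boundary point.* Near a point of $O$, and in suitable orthonormal coordinates $x=(x',x_n)$, the set $\mathcal R$ is the strict epigraph of a convex semialgebraic function $a(x')$. This function is analytic on a dense open set. So there is an open ball $N$ centered on $O$, with $N\cap\partial\mathcal R\subseteq O$, on which $h(x)=x_n-a(x')$ is analytic and concave, and
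$$N\cap\mathcal R=\{x\in N\mid h(x)>0\},\qquad N\cap\partial\mathcal R=\{x\in N\mid h(x)=0\}.$$

Each $\det A^{(j)}$ is a nonzero polynomial in $h$ with coefficients analytic in $x'$. Let $\nu_j$ be the lowest power of $h$ whose coefficient is not identically zero. Move the center of $N$ along $\partial\mathcal R$ to a point where none of these lowest coefficients vanishes, and shrink $N$. We obtain

$$f_j=-\nu_j\log h+g_j\quad\text{on }N\cap\mathcal R, \tag{3.4}$$

with $g_j$ analytic on $N$. Let $I=\{j\mid\nu_j=0\}$. For $j\in I$ the determinant does not vanish on $N$, so $A^{(j)}\succ0$ on $N$ and $f_j=g_j$ is convex on all of $N$.

For $J\subseteq I$ put $L_J=\{s\mid B_j(s)=0\text{ for all }j\in J\}$. Each $\partial_sh$ is an analytic function of $x'$ alone. It is therefore either identically zero, or nonzero on a dense open subset of $N\cap\partial\mathcal R$. There are finitely many sets $J$, so we can choose $p\in N\cap\partial\mathcal R$ such that each $J\subseteq I$ satisfies one of the following:

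(A) $\partial_{s'}h(p)>0$ for some $s'\in L_J$;

(B) $\partial_{s'}h\equiv0$ on $N$ for all $s'\in L_J$.

*Step 2: a test for membership in $\Omega$.* Call $s$ *admissible* at $y\in N$ if (3.1) holds for all $j\in I$. We claim that

$$p'\in N\cap\partial\mathcal R,\quad s\text{ admissible at }p',\quad\partial_sh(p')>0\quad\Longrightarrow\quad p'\in\Omega. \tag{3.5}$$

For $j\in I$, condition (3.1) persists near $p'$ by continuity. For $j\notin I$, (3.4) gives $\partial_sf_j=-\nu_j\,\partial_sh/h+\partial_sg_j$, which tends to $-\infty$ as we approach $p'$ from $\mathcal R$. This proves (3.5).

*Step 3: a limiting direction.* Take $y_k\in N\cap\mathcal R$ with $y_k\to p$. Let $r_k$ be given by Lemma 3.1 for $y_k$, and put $s_k=r_k-y_k$. After passing to a subsequence, $s_k\to s$. Then $p+s\in\overline{\mathcal W}$, so $s\ne0$. The segment from $p$ to $p+s$ lies in $\overline{\mathcal R}$, so $\partial_sh(p)\ge0$. By Lemma 2.1,

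$$\partial_{s_k}f_j(y_k)\le-c\|B_j(s_k)\|_F^2\quad\text{for all }j. \tag{3.6}$$

Taking the limit for $j\in I$ shows that $s$ is admissible at $p$. Put
$$J=\{j\in I\mid B_j(s)=0\},\qquad \alpha_k=\partial_{s_k}h(y_k)/h(y_k).$$
Note that $s\in L_J$. There are three cases.

*Case 1: $J$ satisfies* (A). For small $\varepsilon>0$, the vector $s+\varepsilon s'$ is admissible at $p$, and $\partial_{s+\varepsilon s'}h(p)>0$. By (3.5), $p\in\Omega$.

*Case 2: $J$ satisfies* (B) *and $\liminf\alpha_k\le0$.* By (3.4) and (3.6),
$$\partial_{s_k}g_j(y_k)\le\nu_j\alpha_k-c\|B_j(s_k)\|_F^2 .$$
Hence $\partial_sg_j(p)\le-c\|B_j(s)\|_F^2$ for every $j$. Since $\partial_sh\equiv0$, we have $\partial_sf_j=\partial_sg_j$ on $N\cap\mathcal R$. So $s$ is a descent direction at all points of $\mathcal R$ near $p$, and $p\in\Omega$.

*Case 3: $J$ satisfies* (B) *and $\alpha_k\ge\alpha>0$ for all large $k$.* Fix $\kappa>0$ so large that $p-\tau_0s\in N$, where $\tau_0=1/(\kappa\alpha)$. Put
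$$v_k=s+\kappa(s_k-s),$$
so that $v_k\to s$. For $j\in J$ we have $B_j(v_k)=\kappa B_j(s_k)$ and $\partial_{v_k}f_j=\kappa\,\partial_{s_k}f_j$. For $j\in I\setminus J$ we have $\partial_{v_k}f_j(y_k)\to\partial_sf_j(p)<0$. Together with (3.6), this shows that $v_k$ is admissible at $y_k$ for large $k$.

Fix a large $k$ for which also $y_k-\tau_0v_k\in N$. Since $\partial_sh\equiv0$, we have $\partial_{v_k}h(y_k)=\kappa\alpha_kh(y_k)>0$. By concavity,
$$h(y_k-\tau_0v_k)\le h(y_k)(1-\tau_0\kappa\alpha_k)\le0 .$$
So $p'=y_k-\tau v_k$ lies in $N\cap\partial\mathcal R$ for some $0<\tau\le\tau_0$. Convexity of the $f_j$, $j\in I$, shows that $v_k$ is admissible at $p'$. Concavity of $h$ gives $\partial_{v_k}h(p')\ge\partial_{v_k}h(y_k)>0$. By (3.5), $p'\in\Omega$.

In each case $O$ meets $\Omega$. ☐

**3.2. The complement of $\overline{\mathcal W}$.** A loop in general position misses a set of codimension two. This leads to our first main result.

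**Theorem 3.4.** *Let $n\ge2$, and let $\mathcal R$ be nonempty and bounded. Then $S^n\setminus\overline{\mathcal W}$ is connected and simply connected.*

*Proof.* Let $U=S^n\setminus\overline{\mathcal W}$. The subset $S^n\setminus\overline{\mathcal R}$ contracts to $\infty$ along rays from a point of $\mathcal R$. So it suffices to deform any point or loop $C$ of $U$, within $U$, into $S^n\setminus\overline{\mathcal R}$.

After a small deformation, $C$ is a point or a polygonal loop in $\mathbb R^n$. By Proposition 3.3, the set $\{x-z\mid x\in E,\ z\in C\}$ has dimension at most $n-1$. Hence an arbitrarily small translation makes $C$ disjoint from $E$. The compact set $C\cap\overline{\mathcal R}$ then lies in $\Omega$.

Cover $C\cap\overline{\mathcal R}$ by finitely many open balls $N_i$, each with a vector $s_i$ that is a descent direction throughout $N_i\cap\mathcal R$. Define the continuous field
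$$\xi(p)=\sum_i\operatorname{dist}(p,\mathbb R^n\setminus N_i)\,s_i .$$
Suppose that $p\in\overline{\mathcal R}$ lies in some $N_i$. Then $\xi(p)$ is a positive combination of those $s_i$ for which $p\in N_i$. So it is a descent direction at all points of $\mathcal R$ in a small ball about $p$. In particular $\xi(p)\ne0$, and Lemma 3.2 applies to it. At all other points of $\overline{\mathcal R}$ we have $\xi=0$.

Let $\pi$ be the nearest point projection onto $\overline{\mathcal R}$, and consider the homotopy
$$H_\tau(p)=p-\tau\,\xi(\pi(p)),\qquad p\in C,\quad\tau\ge0 .$$
If $p\in C\cap\overline{\mathcal R}$, then $H_\tau(p)\notin\overline{\mathcal W}$ by Lemma 3.2(a). Since $\|\xi\|$ has a positive lower bound on $C\cap\overline{\mathcal R}$, all these points lie outside $\overline{\mathcal R}$ once $\tau$ is large.

If $p\in C\setminus\overline{\mathcal R}$, put $v=p-\pi(p)$. Then $v^T(x-\pi(p))\le0$ for all $x\in\overline{\mathcal R}$. Lemma 3.2(b) gives $v^T\xi(\pi(p))\le0$, so
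$$v^T\big(H_\tau(p)-\pi(p)\big)\ge\|v\|^2>0 .$$
Thus $H_\tau(p)$ never enters $\overline{\mathcal R}$. So $H$ is the required deformation. ☐

**Corollary 3.5.** *Let $\mathcal R$ be nonempty and bounded. Then $\widetilde H_k(\overline{\mathcal W};\mathbb Z)=0$ for $k\ge n-2$, and $\widetilde H_{n-3}(\overline{\mathcal W};\mathbb Z)$ is free. If $n\le3$, then $\overline{\mathcal W}$ is contractible.*

*Proof.* For $n=1$ the set is an interval or a point, so let $n\ge2$. Since $\overline{\mathcal W}$ is compact and triangulable, Alexander duality [7, §3.3] gives
$$\widetilde H^{k}(\overline{\mathcal W})\cong\widetilde H_{n-k-1}(S^n\setminus\overline{\mathcal W}).$$
By Theorem 3.4 these groups vanish for $k\ge n-2$. The statements on homology follow from the universal coefficient theorem.

If $n\le3$, the connected set $\overline{\mathcal W}$ thus has the homology of a point. Regard it as a subcomplex of a triangulation of $S^3$. Every such triangulation is a standard piecewise linear sphere, and by Alexander's theorem a piecewise linear 2-sphere in it bounds a ball on each side [11]. A regular neighborhood of $\overline{\mathcal W}$ is a compact 3-manifold with the homology of a point, so its boundary is a 2-sphere by Lefschetz duality. The neighborhood is therefore a ball, and it deformation retracts onto $\overline{\mathcal W}$. ☐

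## 4. CLOSURES OF PRESCRIBED HOMOTOPY TYPE

**4.1. Constraints with a moving minimizer.** We now show that the exceptional set of codimension two can carry topology. Let $d=n-2\ge1$, and write $x=(u,w,t)\in\mathbb R^d\times\mathbb R\times\mathbb R$.

We construct constraints whose minimizers in $u$ depend only on the ratio $\rho=w^2/t$. As $t\to0$ this ratio is lost, and distant parts of $\mathcal W$ are glued together. The pair of scales $t$ and $\sqrt t$ is familiar from central paths without strict complementarity, the setting of [5]. The curves we use are rational functions in the barycentric form common in approximation theory.

**Definition 4.1.** A *barycentric curve* is a map $\gamma:[0,1]\to\mathbb R^d$ of the form

$$\gamma(\rho)=\left(\sum_{k=1}^{\ell}\frac{\mu_k}{1-c_k\rho}\right)^{-1}\sum_{k=1}^{\ell}\frac{\mu_k\,a_k}{1-c_k\rho},\qquad \mu_k>0,\quad0\le c_k<1,\quad a_k\in\mathbb R^d. \tag{4.1}$$

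**Lemma 4.1.** *Every continuous map $[0,1]\to\mathbb R^d$ is a uniform limit of barycentric curves.*

*Proof.* The closed linear span of the functions $1/(1-c\rho)$, $0\le c<1$, contains every power $\rho^m$. This follows by induction on $m$, since
$$c^{-m}\Big(\frac1{1-c\rho}-\sum_{i<m}c^i\rho^i\Big)=\frac{\rho^m}{1-c\rho}\longrightarrow\rho^m$$
uniformly as $c\to0$. By the Weierstrass theorem it is enough to approximate a sum $\sum_kb_k/(1-c_k\rho)$ with $b_k\in\mathbb R^d$, and we may suppose $c_1=0$.

Take $\mu_1=1$, $\mu_k=\varepsilon$ for $k\ge2$, and $a_k=b_k/\mu_k$. The second sum in (4.1) is then the given one, and the first tends uniformly to $1$ as $\varepsilon\to0$. ☐

**Proposition 4.2.** *Let $\gamma_0,\dots,\gamma_d$ be barycentric curves whose values at each $\rho\in[0,1]$ are the vertices of a $d$-simplex $P(\rho)$. There is a system of $d+3$ LMI's in $d+2$ variables, satisfying Assumptions 1.1 and 1.2, for which*

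$$\mathcal W=\big\{(u,\sqrt{\rho t},\,t)\ \big|\ 0<\rho<1,\ 0<t<1,\ u\in\operatorname{int}P(\rho)\big\}. \tag{4.2}$$

*The closure $\overline{\mathcal W}$ deformation retracts onto $Y\times\{(0,0)\}$, where $Y=\bigcup_{0\le\rho\le1}P(\rho)$.*

*Proof.* Fix $i\in\{0,\dots,d\}$, and let $\ell,\mu_k,c_k,a_k$ be the data of $\gamma_i$. Put
$$Q_i(u,\rho)=\delta\sum_{k=1}^\ell\frac{\mu_k\|u-a_k\|^2}{1-c_k\rho},$$
where $\delta>0$ is so small that $Q_i<1$ on the compact set $Y\times[0,1]$. Let $z(u)\in\mathbb R^{\ell d}$ have blocks $\sqrt{\delta\mu_k}\,(u-a_k)$, and let $D=\mathbf{diag}[\sqrt{c_1}I_d,\dots,\sqrt{c_\ell}I_d]$. Numbering the constraints from $0$, we define

$$A^{(i)}(x)=\mathbf{diag}\left[\begin{bmatrix}1&z(u)^T&0\\ z(u)&I_{\ell d}&wD\\0&wD&tI_{\ell d}\end{bmatrix},\ \begin{bmatrix}1&w\\w&t\end{bmatrix}\right],\qquad0\le i\le d,$$
$$A^{(d+1)}(x)=[\,w\,],\qquad A^{(d+2)}(x)=[\,1-t\,].$$

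These matrices are symmetric and affine in $x$. The $2\times2$ block is positive definite exactly when $t>0$ and $\rho=w^2/t<1$. In that case two Schur complements show that the large block is positive definite exactly when $Q_i(u,\rho)<1$, and that
$$\det A^{(i)}(x)=t^{\ell d+1}(1-\rho)\,\big(1-Q_i(u,\rho)\big)\prod_k(1-c_k\rho)^d .$$
Thus
$$\mathcal R=\{(u,\sqrt{\rho t},\,t)\mid0<\rho<1,\ 0<t<1,\ Q_i(u,\rho)<1\text{ for all }i\}.$$
This set is bounded, and it contains the right side of (4.2).

For $i\le d$ we have $f_i=-(\ell d+1)\log t+F_i(u,\rho)$, where
$$F_i=-\log(1-\rho)-\log(1-Q_i)-d\sum_k\log(1-c_k\rho).$$
Every term is nondecreasing in $\rho$ and the first has positive derivative, so $\partial F_i/\partial\rho>0$. Also $\nabla_uQ_i$ is a positive multiple of $u-\gamma_i(\rho)$, by (4.1). Hence, everywhere in $\mathcal R$,

$$\nabla_uf_i=\lambda_i(x)\,\big(u-\gamma_i(\rho)\big)\ \text{ with }\lambda_i(x)>0,\qquad\frac{\partial f_i}{\partial w}>0,\qquad\frac{\partial f_i}{\partial t}<0. \tag{4.3}$$

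The other two gradients are
$$\nabla f_{d+1}=\big(0,\,-1/w,\,0\big),\qquad\nabla f_{d+2}=\big(0,\,0,\,1/(1-t)\big).$$
The vectors $u-\gamma_i(\rho)$ span $\mathbb R^d$, because their differences do. So $M(x)$ has rank $d+2$ throughout $\mathcal R$.

Now consider the equation $M(x)\omega=0$. By (4.3), its $u$-components have a solution $\omega_0,\dots,\omega_d>0$ exactly when $u\in\operatorname{int}P(\rho)$. Given such a solution, the remaining two components are solved by
$$\omega_{d+1}=w\sum_{i\le d}\omega_i\frac{\partial f_i}{\partial w}>0,\qquad\omega_{d+2}=-(1-t)\sum_{i\le d}\omega_i\frac{\partial f_i}{\partial t}>0 .$$
With (2.2) this proves (4.2).

By compactness and continuity,
$$\overline{\mathcal W}=\{(u,\sqrt{\rho t},\,t)\mid0\le\rho\le1,\ 0\le t\le1,\ u\in P(\rho)\}.$$
The maps $(u,w,t)\mapsto(u,\tau w,\tau^2t)$, $0\le\tau\le1$, carry this set into itself and fix $Y\times\{(0,0)\}$ pointwise. They give the deformation retraction. ☐

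The next example has four variables and five constraints. Its region $\mathcal W$ is an open cell whose closure is not simply connected.

**Example 4.1.** Take $d=2$, $\ell=4$, $c=(0,\frac12,\frac13,\frac14)$, $\mu=(1,\frac12,\frac13,\frac14)$, and
$$a_1=(0,1),\quad a_2=(-1,-2),\quad a_3=(6,18),\quad a_4=(-6,-24).$$
The second sum in (4.1) is
$$a_1+\frac{a_2}{2-\rho}+\frac{a_3}{3-\rho}+\frac{a_4}{4-\rho}=\frac{\rho(1-\rho)}{(2-\rho)(3-\rho)(4-\rho)}\,(1,\rho).$$
So $\gamma(0)=\gamma(1)=0$, while $\gamma(\rho)$ is a positive multiple of $(1,\rho)$ for $0<\rho<1$. Thus $\gamma$ is a simple closed curve.

Translates of barycentric curves are barycentric, so Proposition 4.2 applies to $\gamma$, $\gamma+(\varepsilon,0)$ and $\gamma+(0,\varepsilon)$. For small $\varepsilon>0$, the set $Y$ contains the curve $\gamma$ and omits a point enclosed by it. Hence $\overline{\mathcal W}$ is not simply connected.

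**4.2. Sweeping out a polyhedron.** It remains to choose the moving simplex so that $Y$ has a given homotopy type. The choice must survive the approximation in Lemma 4.1.

We use the nerve theorem [3, Theorem 10.6]. It says that if a finite complex is covered by finitely many subcomplexes, all of whose nonempty intersections are contractible, then it is homotopy equivalent to the nerve of the cover.

**Lemma 4.3.** *Let $K\subset\mathbb R^d$ be a compact connected polyhedron. The curves in Proposition 4.2 can be chosen so that $Y$ is homotopy equivalent to $K$.*

*Proof.* List the closed simplices of a triangulation of $K$ as $K_1,\dots,K_m$, with $m\ge2$ and repetitions allowed, so that consecutive ones meet. Let $U_\alpha$ be the open $\eta$-neighborhood of $K_\alpha$. By compactness we can take $\eta>0$ so small that a family of the $U_\alpha$ has a common point only if the corresponding $K_\alpha$ do.

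Say that a $d$-simplex $S$ *fits* $K_\alpha$ if $K_\alpha\subset\operatorname{int}S$ and $S\subset U_\alpha$. To find one, complete $K_\alpha$ to a $d$-simplex with vertices in the convex set $U_\alpha$, and dilate it slightly about its barycenter. Call the result $S_\alpha$, and order its vertices so that it is positively oriented.

We join $S_\alpha$ to $S_{\alpha+1}$ by a path of ordered $d$-simplices. Choose $p\in K_\alpha\cap K_{\alpha+1}$, which is interior to both $S_\alpha$ and $S_{\alpha+1}$. The matrices of positive determinant form a path connected set, so some path of $d$-simplices leads from $S_\alpha$ to $S_{\alpha+1}$. Shrink this whole path toward $p$ by a fixed ratio, so small that it lies in $\operatorname{int}S_\alpha$. Our path first contracts $S_\alpha$ toward $p$ to this ratio, then follows the shrunken path, and finally expands to $S_{\alpha+1}$.

Concatenation gives a continuous path $S(\rho)$, $0\le\rho\le1$, of $d$-simplices, and times $\rho_\alpha$ with $S(\rho_\alpha)=S_\alpha$. At every other time, $S(\rho)$ lies in the interior of some $S_\alpha$. Choose a closed interval $I_\alpha$, a neighborhood of $\rho_\alpha$ in $[0,1]$, on which $S(\rho)$ fits $K_\alpha$. Let $Z$ be the closure of $[0,1]\setminus\bigcup_\alpha I_\alpha$. Then:

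(i) $S(\rho)$ is a $d$-simplex for every $\rho$;

(ii) $S(\rho)$ fits $K_\alpha$ for $\rho\in I_\alpha$;

(iii) for each $\rho\in Z$ there is $\alpha$ with $S(\rho)\subset\operatorname{int}S(\rho_\alpha)$.

These are open conditions on the vertices, imposed on compact sets of parameters. They therefore persist under small uniform perturbations of the vertex paths. By Lemma 4.1 there are barycentric curves whose simplices $P(\rho)$ satisfy (i)–(iii).

Put $Y_\alpha=\bigcup_{\rho\in I_\alpha}P(\rho)$. These sets are compact and semialgebraic, and $Y=\bigcup_\alpha Y_\alpha$ by (iii). By (ii), $K_\alpha\subset Y_\alpha\subset U_\alpha$, so the covers $\{K_\alpha\}$ and $\{Y_\alpha\}$ have the same nerve.

Each $Y_\alpha$ is a union of convex sets containing $K_\alpha$, so it is star-shaped about every point of $K_\alpha$. A nonempty intersection of the $Y_\alpha$ is thus star-shaped about any common point of the corresponding $K_\alpha$. The intersections of the $K_\alpha$ are convex. By the nerve theorem, $Y$ and $K$ are both homotopy equivalent to the common nerve. ☐

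**Theorem 4.4.** *Let $n\ge3$ and $q\ge n+1$, and let $K\subset\mathbb R^{n-2}$ be a compact connected polyhedron. There is a system of $q$ LMI's in $n$ variables, satisfying Assumptions 1.1 and 1.2, for which $\mathcal W$ is diffeomorphic to $\mathbb R^n$ and $\overline{\mathcal W}$ is homotopy equivalent to $K$.*

*Proof.* For $q=n+1$, combine Lemma 4.3, Proposition 4.2 and Theorem 2.2. For larger $q$, repeat a constraint. This changes neither $\mathcal R$, nor $\mathcal W$, nor the rank of $M$. ☐

**Corollary 4.5.** *The following hold for systems in $n$ variables satisfying Assumption 1.1. They remain true if Assumption 1.2 is imposed as well.*

(a) *$\overline{\mathcal W}$ is contractible for every system if and only if $n\le3$.*

(b) *For $n\ge3$, nonnegative integers $b_0,b_1,\dots$ are the Betti numbers of $\overline{\mathcal W}$ for some system if and only if $b_0=1$ and $b_k=0$ for all $k\ge n-2$.*

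(c) *If $n\ge2k+3$, every connected finite simplicial complex of dimension $k$ is homotopy equivalent to $\overline{\mathcal W}$ for some system.*

*Proof.* The conditions in (b) are necessary by connectedness and Corollary 3.5. For sufficiency, take $b_k$ boundaries of $(k+1)$-simplices for each $1\le k\le n-3$. Place them in disjoint parallel slabs of $\mathbb R^{n-2}$, and join consecutive ones by segments that meet them only at endpoints. If there are no such boundaries, take a point. The resulting polyhedron has the required Betti numbers, and Theorem 4.4 applies.

Part (a) follows from (b) and Corollary 3.5. Part (c) follows from Theorem 4.4, since a finite $k$-dimensional complex embeds linearly in $\mathbb R^{2k+1}$. ☐

## 5. CONCLUSION

For a bounded feasible region satisfying the rank hypothesis of [13], the map from weights to centers is a projection in suitable coordinates, and $\mathcal W$ is an open $n$-cell. The closure of this cell can be far from contractible. Its Betti numbers are arbitrary in degrees $1$ through $n-3$ and vanish in all higher degrees, so the first noncontractible closure occurs with four variables. The vanishing needs no rank hypothesis.

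In our examples $\overline{\mathcal W}\cap\mathcal R$ is homeomorphic to the product of a closed simplex and an open square. All the topology is thus created by limits of centers on $\partial\mathcal R$.

We have not classified the homotopy types of $\overline{\mathcal W}$ in a fixed dimension $n\ge4$. In particular, we do not know whether $\overline{\mathcal W}$ is always homotopy equivalent to a polyhedron in $\mathbb R^{n-2}$.
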